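# MINIMAX INFERENCE FOR SHARP NETWORK BOUNDS UNDER ARBITRARY ORDER RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When guardrails exclude exposures from a network experiment, a policy contrast is bounded by two linear programs in the supported means. We determine how accurately these sharp bounds can be learned. For every partial order on the exposures, every contrast, and every vector of exposure probabilities, the minimax excess length of an interval covering the identified set equals the sum of two deterministic moduli, up to polylogarithmic factors. Both are evaluated at $\sqrt{(1+\Delta)/N}$, where $N$ counts observations and $\Delta$ bounds their dependency degree. The first is the classical modulus of continuity. The second is the largest second difference of an endpoint along perturbations that no order interval reveals. The result holds in finite samples and in any dimension, without dual uniqueness, a margin condition, or bounded sensitivity. An approximately common dual certificate attains the rate. For general transformation graphs with means bounded away from the outcome limits, the second modulus gives the minimax cost of learning a certificate. The interval rate extends to those graphs when their costs lie on a grid no finer than the statistical resolution, and an example shows that it can fail otherwise.

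**Keywords:** partial identification; network interference; monotonicity; minimax inference; linear programming duality; submodularity.

## 1 INTRODUCTION

Guardrails determine what a network experiment can reveal. A platform may test two promotions separately but forbid their combination, or cap the number of treated neighbors. Restrictions such as monotonicity then bound the responses at the excluded exposures. Anonymous (2026) represents these restrictions by a directed transformation graph, derives the sharp bounds, and constructs intervals that cover them in finite samples.

Three quantities contribute to the length of such an interval. The *identification diameter* remains with unlimited data. *Evaluation error* arises when a fixed dual certificate is applied to estimated means. *Selection error* arises because the best certificate is unknown. The minimax result of Anonymous (2026) takes the worst case over a class of restrictions, with dimension and endpoint sensitivity held fixed. Selection error then disappears into the constants. With many exposures, it can determine the rate.

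We ask for the minimax rate under the particular restrictions and contrast that an analyst declares. Two features make this difficult. The endpoint is nonsmooth and does not separate into functions of individual cells. The restrictions also constrain the supported means, so an estimator may pool cells in ways that depend on the unknown response.

Our main result, Corollary 5.1, answers the question for every system of monotonicity restrictions. With $\epsilon=\sqrt{(1+\Delta)/N}$, $s$ supported cells, and $L=\log(es/\epsilon)$,

$$c\{\bar\Omega_1(\epsilon)+L^{-8}\bar\Omega_2(\epsilon)\}\ \le\ \text{minimax excess length}\ \le\ C\{\bar\Omega_1(\epsilon)+L^{2}\bar\Omega_2(\epsilon)\}.$$

Here $\bar\Omega_1$ and $\bar\Omega_2$ are first- and second-order moduli of the endpoints. The lower bound applies to all procedures, including bias corrections. Its main ingredient decomposes curvature on an arbitrary transformation graph into polylogarithmically many product subproblems.

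## 2 Related Work

**Network interference and support.** We use the exposure-mapping framework of Aronow & Samii (2017) and the completion model of Anonymous (2026). Monotone bounds go back to Manski (1997) and Manski & Pepper (2000). Khan et al. (2024) study Lipschitz bounds without overlap.

**Partial identification and optimized inference.** Hirano & Porter (2012) prove impossibility results for nondifferentiable functionals. Chernozhukov et al. (2013) treat intersection bounds, while Budanova & Mbakop (2026) and Khandamiryan & Semenova (2026) develop inference for linear-program values. Selecting a dual on one sample and evaluating it on another follows Ji et al. (2023). These works do not give the dependence of the minimax rate on an arbitrary restriction graph.

**Minimax functional estimation.** One modulus governs linear functionals on convex sets (Donoho, 1994; Armstrong & Kolesár, 2018). Separable nonsmooth functionals are handled by moment matching (Lepski et al., 1999; Cai & Low, 2011; Polyanskiy & Wu, 2019). Meisami (2026) obtains value-estimation rates for several particular action sets. Yang & Yuan (2026) express local decision regret as a Jensen gap and bound it by second differences on a Euclidean ball, with constants depending on its radius. Our second modulus allows much larger perturbations, and we show that it also governs estimation of the value.

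**Order structure.** The lattice and rounding properties below are standard in discrete convex analysis (Lovász, 1983; Murota, 2003). Interval averages are familiar in shape-constrained regression (Dümbgen, 2003; Deng & Zhang, 2020). Our labeling argument adapts random-pivot ideas from reachability algorithms (Cohen, 1997; Jambulapati et al., 2019).

## 3 Framework and Identification

We first record the lattice structure of the sharp endpoint (Proposition 3.1). We then define the moduli and decompose the second one (Theorem 3.1). Constants $c,C>0$ are universal and may change between lines.

**Model and support.** There are $n$ units and $R\ge2$ independent waves, with $N=nR$. Unit $i$ in wave $r$ has exposure $E_{ir}$ in a finite set $\mathcal E$ and outcome $Y_{ir}\in[0,1]$. Given the assignment, the outcome has mean $m_i(E_{ir})$. Put $\mu_e=n^{-1}\sum_i m_i(e)$. The target is $\ell^\top\mu$ for an arbitrary real vector $\ell$.

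The probabilities $p_e=\mathbb P(E_{ir}=e)$ are known. Let $\mathcal S=\{e:p_e>0\}$, $s=|\mathcal S|$, $m=\mu_{\mathcal S}$, and $p(W)=\sum_{e\in W}p_e$. The score vectors $(\mathbf 1\{E_{ir}=e\}Y_{ir})_e$ have a dependency graph of degree at most $\Delta$, where $1+\Delta$ divides $n$. Write

$$\epsilon=\sqrt{\frac{1+\Delta}{N}},\qquad L=1+\log\frac{s}{\epsilon},\qquad \|v\|_p^2=\sum_{e\in\mathcal S}p_ev_e^2,\qquad \|\rho\|_*^2=\sum_{e\in\mathcal S}\frac{\rho_e^2}{p_e}.$$

**Scientific completion.** Add a ground node $\circ$ with $\nu_\circ=0$. A *transformation graph* imposes $\nu_e-\nu_{e'}\le d_0(e,e')$ on specified arcs among $\mathcal E\cup\{\circ\}$. Arcs at the ground encode bounds, which confine all means to $[0,1]$. We assume $\mu$ satisfies the restrictions, and write $d$ for shortest-path cost. An *order graph* has the bounds $0\le\nu_e\le1$ and otherwise only rows $\nu_e\le\nu_{e'}$.

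Let $\mathcal M$ be the set of supported vectors that admit a completion. The sharp lower endpoint is the convex function

$$\phi(x)=\min\{\ell^\top\nu:\ \nu\text{ satisfies the restrictions},\ \nu_{\mathcal S}=x\}.$$

The upper endpoint is minus the same function for $-\ell$. Denote the identified set by $[\theta^-,\theta^+]$.

We also let $x\in\mathbb R^{\mathcal S\cup\{\circ\}}$ represent the vector $x_{\mathcal S}-x_\circ\mathbf 1$, and call $x$ *feasible* when that vector lies in $\mathcal M$. Adding a constant to all coordinates, including the ground, leaves $\phi$ unchanged. Coordinatewise maxima $\vee$ and minima $\wedge$ act on these representatives.

**Proposition 3.1** (Lattice structure and rounding)**.** *A vector $x$ is feasible exactly when $x_e-x_{e'}\le d(e,e')$ throughout $\mathcal S\cup\{\circ\}$. Feasible vectors are closed under $\vee$ and $\wedge$, and*

$$\phi(x\vee y)+\phi(x\wedge y)\le\phi(x)+\phi(y).$$

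*Suppose every arc cost is an integer multiple of $\eta$. Let $\mathsf Rx=\eta\lfloor x/\eta+U\rfloor$, with one uniform $U\in[0,1)$ shared by all coordinates. If $x$ is feasible, so is $\mathsf Rx$, and*

$$\phi(x)=\mathbb E\,\phi(\mathsf Rx).\tag{1}$$

**Two moduli.** A *graph interval* is a nonempty set

$$W=\{e\in\mathcal S:\ d(a,e)+d(e,a')<t\},\qquad a,a'\in\mathcal S,\quad t\le1.$$

There are at most $s^3$ graph intervals. In an order graph they are the sets of supported cells between two given cells. Define

$$[v]=\max\Big\{\sqrt{p(W)}\,\min_{e\in W}|v_e|:\ W\text{ is a graph interval on which }v\text{ has one sign}\Big\},$$

with an empty maximum equal to zero. Thus $[v]\le\epsilon$ says that no interval is shifted throughout by more than its standard error. Put

$$G(x,y)=\phi(x)+\phi(y)-2\phi\big((x+y)/2\big).$$

With suprema over $x,y\in\mathcal M$, the moduli are

$$\Omega_1(t)=\sup_{\|x-y\|_p\le t}\{\phi(x)-\phi(y)\},\qquad \Omega_2(t)=\sup_{[x-y]\le t}G(x,y).$$

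Let $\bar\Omega_j$ be the sum of the corresponding moduli for $\ell$ and $-\ell$.

**Hidden boxes.** A *hidden box of height $\delta$* consists of a base $z$ and nonnegative vectors $u_1,\dots,u_k,w$ with disjoint supports, such that:

- **(H1)** $z+\sum_jt_ju_j+bw$ is feasible for all $t_j,b\in[0,1]$;
- **(H2)** $u_j\le\delta$, and its support $B_j\subseteq\mathcal S$ satisfies $\delta^2p(B_j)\le\epsilon^2$;
- **(H3)** $w\le3\delta$ and $[w_{\mathcal S}-w_\circ\mathbf 1]\le\epsilon$.

With $u=\sum_ju_j$, its *interaction* is

$$I=\phi(z+u)+\phi(z+w)-\phi(z+u+w)-\phi(z).\tag{2}$$

**Theorem 3.1** (Decomposition of curvature)**.** *Fix any transformation graph and $\kappa>0$. If $x,y\in\mathcal M$ and $[x-y]\le\epsilon$, then*

$$G(x,y)=G(x',y')+I_1+\dots+I_H,\qquad H\le CL^3.$$

*Here $x',y'\in\mathcal M$ satisfy $\|x'-y'\|_\infty\le\epsilon$. Each $I_l$ is the interaction of a hidden box whose height belongs to $\kappa2^{\mathbb Z}$ and is less than $\|x-y\|_\infty$.*

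**Why intervals suffice.** Raising one mean can force many others to rise, so feasible perturbations are usually dependent. The proof arranges the required moves in $O(\log^2 (es))$ layers. Within a layer they split into blocks that move independently, and each block lies in one graph interval. The condition $[x-y]\le\epsilon$ keeps each block's movement within the noise.

## 4 Estimation and Certified Inference

We replace the exact common-dual requirement of Anonymous (2026) by an approximate one. On a suitable pilot region, an approximately common dual always exists (Theorem 4.1).

Every $\rho\in\mathbb R^s$ defines a certificate $\rho^\top x-\phi^*(\rho)\le\phi(x)$, where $\phi^*(\rho)=\max_{y\in\mathcal M}\{\rho^\top y-\phi(y)\}$ is the value of a linear program. Its duality gap is

$$\operatorname{gap}(\rho,x)=\phi(x)-\rho^\top x+\phi^*(\rho)\ge0.$$

Split the waves into two groups with $N_1,N_2\ge N/3$ observations. In group $g$, set $\widehat m^{(g)}_e=(N_gp_e)^{-1}\sum\mathbf 1\{E_{ir}=e\}Y_{ir}$. With $r=6\epsilon\sqrt L$, the pilot polytope is

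$$\widehat{\mathcal B}=\Big\{x\in\mathcal M:\ \Big|\sum_{e\in W}p_e(\widehat m_e^{(1)}-x_e)\Big|\le r\sqrt{p(W)}+r^2\ \text{ for every graph interval }W\Big\}.$$

**Theorem 4.1** (Approximately common dual)**.** *We have $\mathbb P(m\notin\widehat{\mathcal B})\le\epsilon/10$. Whenever $\widehat{\mathcal B}$ is nonempty, every $\tau\ge0$ satisfies*

$$\min_\rho\Big\{\max_{x\in\widehat{\mathcal B}}\operatorname{gap}(\rho,x)+\tau\|\rho\|_*\Big\}\le\Omega_1(\tau)+CL^2\Omega_2(\epsilon).\tag{3}$$

**Algorithm 1** Certified evaluation

1. Set $\tau=\epsilon\sqrt{6/\alpha}$. Choose $\widehat\rho$ to minimize (3), taking $\widehat\rho=0$ if $\widehat{\mathcal B}$ is empty.
2. Compute $\widehat\theta^-=\widehat\rho^\top\widehat m^{(2)}-\phi^*(\widehat\rho)-\tau\|\widehat\rho\|_*$, and clip it to the range of $\phi$.
3. Repeat for $-\ell$ and change the sign to obtain $\widehat\theta^+$.

## 5 Statistical Guarantees

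Theorem 5.1 bounds the excess length of Algorithm 1, and Theorem 5.2 bounds that of every competitor. Together they give the rate for all partial orders (Corollary 5.1). Theorem 5.3 treats certificates for arbitrary real costs.

Fix the graph, $\ell$, $p$, $n$, $R$, and $\Delta$, and let $\mathcal P$ contain all models of Section 3. A pair of limits is *honest* if it contains $[\theta^-,\theta^+]$ with probability at least $1-\alpha$ throughout $\mathcal P$. Define

$$\operatorname{exc}=(\theta^--\widehat\theta^-)_++(\widehat\theta^+-\theta^+)_+,\qquad \mathfrak R=\inf_{\text{honest}}\ \sup_{\mathcal P}\ \mathbb E\operatorname{exc}.$$

**Theorem 5.1** (Coverage and excess length)**.** *For every transformation graph, Algorithm 1 is honest and*

$$\mathbb E\operatorname{exc}\le\mathbb E|\widehat\theta^--\theta^-|+\mathbb E|\widehat\theta^+-\theta^+|\le C_\alpha\{\bar\Omega_1(\epsilon)+L^2\bar\Omega_2(\epsilon)\}.$$

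Bounded outcomes have little variance near their limits, so the lower bounds use the following condition.

**Condition V.** The graph is an order graph, or $\mathcal M\subseteq[1/4,3/4]^s$.

Define the *resolution* $\delta_*=\sup\{\|x-y\|_\infty:x,y\in\mathcal M,\ [x-y]\le\epsilon\}$. Each cell $a$ belongs to the interval $\{e:d(a,e)+d(e,a)=0\}$, on which $x-y$ is constant. Hence $\delta_*\le\min(1,\epsilon/\sqrt{p_{\min}})$, where $p_{\min}=\min_{\mathcal S}p_e$.

**Theorem 5.2** (Lower bound for all procedures)**.** *Suppose $\alpha\le1/4$, Condition V holds, and every arc cost is an integer multiple of $\kappa$. Then*

$$\mathfrak R\ge c\big\{\bar\Omega_1(\epsilon)+\min(1,\kappa/\delta_*)^2L^{-8}\bar\Omega_2(\epsilon)\big\}.$$

*The same bound holds for the minimax mean absolute error of the two endpoints. It holds even if the design and dependency graph are known.*

Order graphs have $\kappa=1\ge\delta_*$, which gives the main result.

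**Corollary 5.1** (Minimax rate for every partial order)**.** *For $\alpha\le1/4$ and every order graph, contrast, probability vector, and sample size,*

$$c\{\bar\Omega_1(\epsilon)+L^{-8}\bar\Omega_2(\epsilon)\}\le\mathfrak R\le C_\alpha\{\bar\Omega_1(\epsilon)+L^2\bar\Omega_2(\epsilon)\}.$$

*The conclusion also holds for every graph in Theorem 5.2 once $(1+\Delta)/(Np_{\min})\le\kappa^2$.*

**Why bias correction cannot help polynomially.** Rounding aligns the kinks of $\phi$ and turns each hidden box into cubes on which $\phi$ is a Lovász extension. On such a cube, nonlinearity separates the expected endpoints under two product priors with many equal moments. The data cannot distinguish those priors.

Let $\mathfrak D$ be the infimum of all $\zeta$ for which some rule achieves $\mathbb P\{\operatorname{gap}(\widehat\rho,m)\le\zeta\}\ge0.9$ throughout $\mathcal P$.

**Theorem 5.3** (Minimax duality gap)**.** *For every transformation graph satisfying Condition V, with arbitrary real costs,*

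$$cL^{-9}\Omega_2(\epsilon)\le\mathfrak D\le CL^2\Omega_2(\epsilon).$$

## 6 Worked Examples

The examples show selection error, pooling, and the role of the cost grid. Each uses uniform probabilities on $\mathcal S$ and has a constant upper endpoint.

**A congestion cap.** An exposure counts treated neighbors of $D\ge2$ types, with $D$ fixed. Responses increase in each count. The guardrail caps the total at $k$, so $s\asymp k^D$. The target averages the exposures with total $k+1$. Its lower endpoint averages maxima of at most $D$ cells with total $k$, and Cauchy–Schwarz gives $\Omega_1(\epsilon)=O(\epsilon\sqrt k)$.

Put $\sigma=\min(1,\epsilon\sqrt s)$. Set the means below total $k$ to zero. At total $k$, take $x,y=\frac12\pm\frac\sigma2\xi$ for random signs $\xi$. Then $[x-y]\le\epsilon$ and $\mathbb EG(x,y)\gtrsim\sigma$. Conversely, $[x-y]\le\epsilon$ implies $G(x,y)\le\|x-y\|_\infty\le\sigma$. Up to logarithms, the minimax rate is therefore $\min(1,\epsilon k^{D/2})$, which the first modulus alone would miss.

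**A forbidden combination.** Two interventions each have $k$ ordered doses, and only one may be used at a time. Responses increase with dose, and the combination at a common dose is at least as effective as either component. The average response to the combination has lower endpoint

$$\phi(m)=\frac1k\sum_{j=1}^k\max(m_{1j},m_{2j}).$$

Here $\Omega_1(\epsilon)\le2\epsilon$. Suppose $k\ge H=\lceil\epsilon^{-2/3}\rceil$. Given $x,y$ with $[x-y]\le\epsilon$, split each dose sequence into $O(H)$ intervals on which both vary by at most $1/H$. On each such $W$, $|x_e-y_e|\le2/H+\epsilon/\sqrt{p(W)}$. Thus

$$G(x,y)\le2\sum_ep_e|x_e-y_e|\le C(H^{-1}+\epsilon\sqrt H)\le C\epsilon^{2/3}.$$

For the converse, give both interventions the staircase with values $(j-\frac12)/H$ on $H$ nearly equal runs. Perturb the first by $\pm(-1)^j/(2H)$. The resulting pair has $[x-y]\le\epsilon$ and $G(x,y)=1/(2H)$. Up to logarithms, the minimax rate is $\{(1+\Delta)/N\}^{1/3}$, even when most cells receive no observations.

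**Fine costs permit bias correction.** Bound all means by $[1/4,3/4]$. For each supported $e$, add unsupported cells $(e,j)$, $1\le j\le s$, with $\nu_e-\nu_{(e,j)}\le j/(2s)$. Their average has lower endpoint

$$\phi(m)=\frac14+\frac1s\sum_e\Big(m_e-\frac14\Big)^2+O(1/s).$$

Take $\epsilon\asymp s^{-3/4}$. Graph intervals contain at most two cells, so $\Omega_2(\epsilon)\gtrsim s^{-1/2}$. Replacing each square by the product of its estimates from the two wave groups gives root mean squared error $O(s^{-3/4})$, by (5) below. Chebyshev's inequality then gives $\mathfrak R=O(s^{-3/4})$. Corollary 5.1 therefore cannot hold for all real costs.

## 7 Discussion

Under monotonicity restrictions, estimating a sharp bound costs as much as selecting a good certificate and evaluating it, up to logarithms. The two moduli express these costs through the declared graph, contrast, and exposure probabilities. They therefore allow designs to be compared before outcomes are collected.

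The logarithmic exponents are not optimized. Program (3) is a finite convex program, but it can have exponentially many constraints, and we do not give a polynomial-time implementation. The dependence on $\Delta$ is a worst case over designs. For costs much finer than the resolution, we determine the certificate rate but leave the endpoint rate open.

## A Auxiliary Lemmas

**Lemma A.1** (Subdivision and mixtures)**.** *Let $k\ge1$ be an integer.*

*(i) $G(x,y)$ is at most $k^2$ times the largest value of $G$ on a subsegment of relative length $1/k$. Moreover, $\Omega_1(kt)\le k\Omega_1(t)$ and $\Omega_2(kt)\le k^2\Omega_2(t)$.*

*(ii) If $G\le g$ on a convex set $\mathcal B\subseteq\mathcal M$, every finitely supported random $X\in\mathcal B$ satisfies $\mathbb E\phi(X)-\phi(\mathbb EX)\le\lceil\log_2(s+2)\rceil g$.*

*Proof.* Divide the segment into $2k$ equal steps. Then $G(x,y)$ is the sum of the consecutive second differences with weights $k-|j|$, $|j|<k$. These weights total $k^2$. The bound for $\Omega_1$ follows by telescoping.

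Part (ii) is a stability argument in the style of Hyers & Ulam (1952). On a segment, the chord minus $\phi$ is concave and nonnegative, so it is at most twice its midpoint value. Every two-point Jensen gap is thus at most $g$. Carathéodory's theorem, applied to $(X,\phi(X))$, reduces the support to $s+2$ points. Merge them in pairs along a balanced binary tree. Each level decreases the mean of $\phi$ by at most $g$. □

**Lemma A.2** (Monotone labels)**.** *Let $\mathcal T$ contain at most $2s^2$ nonempty subsets of $\mathcal S$. There are integer labels $0\le\lambda(T)\le C\log^2(es)$ and representatives $a(T)\in T$ with the following property. If $T\subseteq T'$, then $\lambda(T)\le\lambda(T')$, and equality implies $a(T)=a(T')$.*

*Proof.* For $0\le i\le\log_2s$, form $S_i$ by sampling cells independently with probability $\min\{1,C_02^{-i}\log(es)\}$. For large $C_0$, Chernoff's inequality and a union bound give a realization in which

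$$1\le|T\cap S_i|\le C\log(es)\qquad\text{whenever }T\in\mathcal T,\quad 2^i\le|T|<2^{i+1}.$$

Label $T$ by the lexicographic rank of $(i,|T\cap S_i|)$. Let $a(T)$ be the first element of $T\cap S_i$ in a fixed ordering. Labels increase under inclusion. Nested sets with equal labels have the same intersection with $S_i$. □

Call two laws on $[0,1]$ *$K$-matched* if their moments of order less than $K$ agree. Write $\bar\Gamma(t)=\Gamma((t,1])$.

**Lemma A.3** (Matched laws detect concavity)**.** *Let $K\ge2$ and let $\psi$ be a concave polynomial on $[0,1]$. Suppose the values of $\int_0^1\psi(\bar\Gamma(t))\,dt$ at any two $K$-matched laws differ by at most $g$. Then $\psi$ lies within $CK^4g$ of its chord.*

*Proof.* For $k\in\{K,K+1\}$ and $U\in[0,1)$, let $\Gamma_{k,U}$ be uniform on the points $\frac12[1+\cos(2\pi(j+U)/k)]$, $1\le j\le k$. Averaging over $k$ equally spaced angles integrates trigonometric polynomials of degree below $k$ exactly. Each $\Gamma_{k,U}$ is therefore $K$-matched with the arcsine law $\Gamma$.

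At $t=\frac12(1+\cos\pi q)$ we have $\bar\Gamma(t)=q$. For uniform $U$, the value $\bar\Gamma_{k,U}(t)$ is an unbiased rounding of $q$ to the adjacent multiples of $1/k$. If $\psi_k$ is the linear interpolant of $\psi$ on that grid, the hypothesis gives

$$\frac\pi2\int_0^1(\psi-\psi_k)(q)\sin(\pi q)\,dq\le g,\qquad k=K,K+1.\tag{4}$$

The difference between $\psi$ and its chord is $\int T_a(-\psi''(a))\,da$, where $T_a(q)=\min(a,q)-aq$ has maximum $a(1-a)$. The two grids share only $0$ and $1$, and their distinct points are at least $1/(K(K+1))$ apart. Each $a$ thus has distance $\gamma\ge ca(1-a)/K^2$ from one of the grids.

For that grid, $T_a$ minus its interpolant is a triangle on one grid cell, of height at least $\gamma/2$. On the middle half of that cell, $\sin\pi q\ge c/K$. Its integral in (4) is consequently at least $ca(1-a)/K^4$. Add the two inequalities in (4) and integrate against $-\psi''(a)$. □

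The next lemma is a version of the random-set bound of Feige et al. (2011).

**Lemma A.4** (Random subsets)**.** *Let $f\ge0$ be submodular. If $A$ includes elements independently with probabilities in $[\beta,1-\beta]$, then $\mathbb Ef(A)\ge\beta^2\max f$.*

*Proof.* The Lovász extension is convex, so $\mathbb Ef(A)$ is at least its value at the inclusion probabilities. That value is at least $\beta$ times the sum of $f$ at the empty and full sets. Let $A^*$ maximize $f$. Apply this inequality inside $A^*$, conditionally on the rest, and then outside $A^*$. □

## B Proofs of Main Results

### B.1 Proof of Proposition 3.1

The shortest-path inequalities are necessary. If they hold, $\nu_e=\min_{a\in\mathcal S\cup\{\circ\}}\{x_a+d(e,a)\}$ is a completion. Difference constraints are preserved by maxima and minima. Submodularity follows by applying the linear objective $\sum_e\ell_e(\nu_e-\nu_\circ)$ to the identity $(\nu\vee\nu')+(\nu\wedge\nu')=\nu+\nu'$ for optimal completions.

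Rounding is monotone and commutes with adding multiples of $\eta$, so it preserves the constraints. It is also unbiased. Rounding an optimal completion gives $\mathbb E\phi(\mathsf Rx)\le\phi(x)$, and Jensen's inequality gives the reverse. □

### B.2 Proof of Theorem 3.1

**Folding.** Take $x_\circ=y_\circ=0$ and $v=x-y$. If $\|v\|_\infty\le\epsilon$, stop. Otherwise choose $\delta\in\kappa2^{\mathbb Z}$ with $\delta<\|v\|_\infty\le2\delta$, and put

$$u=(v-\delta)_+,\qquad w=(\delta-v)_+,\qquad z=x-u.$$

Then $x=z+u$ and $y+\delta=z+w$. Their minimum is $z$, and their maximum is $z+u+w=y+u+\delta$. Thus $x-u$ and $y+u$ are feasible, and

$$G(x,y)=G(x-u,y+u)+I,$$

with $I$ given by (2).

The new difference $v-2u$ lies coordinatewise between $0$ and $v$, so $[v-2u]\le\epsilon$. It is also at most $\delta$. Repeating with the two vectors exchanged leaves a difference of supremum norm at most $\delta$. Continue with a smaller $\delta$. The process stops after $O(L)$ folds.

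In each fold, $u\le\delta$, $w\le3\delta$, and $w-w_\circ=-(v\wedge\delta)$. Hence (H3) holds. It remains to split $I$ into $O(L^2)$ hidden-box interactions.

**Ordering the moves.** Consider

$$\mathcal X=\{(e,t):e\in\mathcal S,\ y_e<t\le x_e-\delta\},\qquad (e,t)\preceq(e',t')\iff t'\le t-d(e,e').$$

Let $A\subseteq\mathcal X$ be upward closed for $\preceq$. Its fiber over $e$ is an initial segment of $(y_e,x_e-\delta]$. Denote its length by $h_e$, and put $h_\circ=0$.

We claim that $y+h$ is feasible. Constraints starting at a node with $h_e=0$ are immediate. If $(e,t)\in A$ and $e'$ is any node, then $t'=t-d(e,e')\le x_{e'}-\delta$. Either $t'\le y_{e'}$, or $e'\ne\circ$ and $(e',t')\in A$. In both cases $t'\le y_{e'}+h_{e'}$. Letting $t$ increase to $y_e+h_e$ proves the claim.

It follows that $z+w+h=y+h+\delta$ is feasible. So is $z+h=(z+w+h)\wedge(z+u)$.

**Layering.** For $(e,t)\in\mathcal X$, define

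$$T(e,t)=\{a\in\mathcal S:t\le x_a-\delta-d(a,e)\},\qquad T'(e,t)=\{a'\in\mathcal S:t>y_{a'}+d(e,a')\}.$$

Both sets contain $e$. For fixed $e$ each family is nested, so at most $2s^2$ sets occur. By the triangle inequality, $T$ grows and $T'$ shrinks along $\preceq$.

Apply Lemma A.2. Give $(e,t)$ the *level* $\lambda(T)-\lambda(T')$ and the *type* $(a(T),a(T'))$. Levels are nondecreasing along $\preceq$ and take $O(L^2)$ values. Comparable elements of equal level have the same type.

Fix a level. For each type $j$, let $u_j(e)$ be the length of the fiber over $e$ having that level and type. Elements over the same cell are comparable, so the $u_j$ have disjoint supports. The union of all higher levels with any selection of these types is upward closed. Let $h$ be the vector of fiber lengths of the higher levels. The claim above and convexity show that the box with base $z+h$ and sides $u_j,w$ satisfies (H1).

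For type $(a,a')$, the support of $u_j$ lies in the graph interval

$$W=\{e\in\mathcal S:d(a,e)+d(e,a')<x_a-y_{a'}-\delta\}.$$

Every $e\in W$ satisfies

$$v_e\ge x_a-d(a,e)-y_{a'}-d(e,a')>\delta.$$

Thus $\delta^2p(W)\le[v]^2\le\epsilon^2$, proving (H2). Adding the levels from highest to lowest takes $h$ from $0$ to $u$, and their interactions telescope to $I$. □

### B.3 Proof of Theorem 4.1

Fix $W$ and put $q=1+\Delta$. The variables $X_{ir}=\mathbf 1\{E_{ir}\in W\}Y_{ir}$ lie in $[0,1]$ and have variance at most $p(W)$. Following Janson (2004), color the dependency graph with $q$ colors and apply Hölder's inequality. This gives

$$\mathbb E\exp\Big\{\lambda\sum(X_{ir}-\mathbb EX_{ir})\Big\}\le\exp\{q\lambda^2N_1p(W)\},\qquad|\lambda|\le1/q.$$

With probability at least $1-2e^{-t}$, their centered average has absolute value at most $2\sqrt{qp(W)t/N_1}+qt/N_1$. Take $t=3L$ and use $q/N_1\le3\epsilon^2$. A union bound over $s^3$ intervals proves the coverage statement.

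Suppose $x,y\in\widehat{\mathcal B}$, and $x-y$ has one sign on $W$ with minimum absolute value $t\le1$. Then $tp(W)\le2r\sqrt{p(W)}+2r^2$. Multiplying by $t$ shows that $t\sqrt{p(W)}\le3r$. Hence $[x-y]\le3r$. By Lemma A.1, every finitely supported $X\in\widehat{\mathcal B}$ satisfies

$$\mathbb E\phi(X)-\phi(\mathbb EX)\le CL\,\Omega_2(3r)\le CL^2\Omega_2(\epsilon).$$

The gap is convex in $x$, so its maximum occurs at a vertex. The minimax theorem expresses the left side of (3) as a maximum over laws of $X$ on the vertices:

$$\max_X\Big[\mathbb E\phi(X)+\inf_\rho\{\phi^*(\rho)-\rho^\top\mathbb EX+\tau\|\rho\|_*\}\Big].$$

By convex duality, the inner infimum is $-\min\{\phi(y):y\in\mathcal M,\ \|y-\mathbb EX\|_p\le\tau\}$. This is at most $-\phi(\mathbb EX)+\Omega_1(\tau)$, which proves (3). The minimum is attained because the objective is coercive for $\tau>0$, and polyhedral and nonnegative for $\tau=0$. □

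### B.4 Proof of Theorem 5.1

For fixed $\rho$, each score $\rho_{E_{ir}}Y_{ir}/p_{E_{ir}}$ has second moment at most $\|\rho\|_*^2$. Summing covariances over the dependency graph gives

$$\mathbb E\widehat m^{(g)}=m,\qquad\operatorname{Var}(\rho^\top\widehat m^{(g)})\le3\epsilon^2\|\rho\|_*^2.\tag{5}$$

Condition on the pilot. Since the gap is nonnegative, $\widehat\theta^->\theta^-$ requires $\widehat\rho^\top(\widehat m^{(2)}-m)>\tau\|\widehat\rho\|_*$. By Chebyshev's inequality this has probability at most $\alpha/2$. The upper limit is treated identically, proving honesty.

If $m\in\widehat{\mathcal B}$, the conditional mean of $|\widehat\theta^--\theta^-|$ is at most $\operatorname{gap}(\widehat\rho,m)+2\tau\|\widehat\rho\|_*$. This is at most twice the bound in (3). Otherwise, clipping limits the error to $\Omega_1(1)\le2\Omega_1(\epsilon)/\epsilon$. The latter event has probability at most $\epsilon/10$. Lemma A.1 gives $\Omega_1(\tau)\le C_\alpha\Omega_1(\epsilon)$ and completes the proof. □

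### B.5 Proof of Theorem 5.2

**The block experiment.** As in Anonymous (2026), let groups of $1+\Delta$ units share one exposure and one outcome in each wave. Draw exposures independently from $p$ and use Bernoulli outcomes. This gives $\epsilon^{-2}$ independent observations.

For an order graph, use the submodel with means $\frac14+\frac12m$, $m\in\mathcal M$. Equation (1) with $\eta=1$ yields

$$\phi(\tfrac14+\tfrac12m)=\tfrac12\phi(m)+\tfrac14\{\phi(\mathbf 0)+\phi(\mathbf 1)\},\qquad\operatorname{gap}(\rho,\tfrac14+\tfrac12m)\ge\tfrac12\operatorname{gap}(\rho,m).$$

Under either part of Condition V, we may thus assume, at the cost of a factor two, that success probabilities lie in $[1/4,3/4]$. They are affine in the corresponding coordinate of $m$, with slope at most one.

Suppose an estimator lies within $\zeta$ of $\phi(m)$ with probability at least $2/3$ for every $m\in\mathcal M$. Markov's inequality supplies such an estimator from any honest pair of limits, with $\zeta$ a constant multiple of its maximal expected excess. The same applies to mean absolute error. It therefore suffices to bound both moduli in terms of $\zeta$.

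**The first modulus.** The Kullback–Leibler divergence between the experiments at $x$ and $y$ is at most $6\|x-y\|_p^2/\epsilon^2$. By Pinsker's inequality,

$$\|x-y\|_p\le\epsilon/6\quad\Longrightarrow\quad\operatorname{TV}(P_x,P_y)<1/3.\tag{6}$$

The two success events then intersect, so $|\phi(x)-\phi(y)|\le2\zeta$. Subdivision gives $\Omega_1(\epsilon)\le12\zeta$.

**Unit boxes.** Let $\eta$ divide all costs. Consider a feasible box whose base has coordinates in $\eta\mathbb Z$ and whose sides are $\eta\mathbf 1_{B_1},\dots,\eta\mathbf 1_{B_k},\eta\mathbf 1_V$. Assume these sets are disjoint, $B_j\subseteq\mathcal S$, and $\eta^2p(B_j)\le\epsilon^2$. We prove that its interaction satisfies

$$I\le CL^5\zeta.\tag{7}$$

Let $F(A,i)$ be the value of $\phi$ at the corner that raises the blocks in $A$, and raises $V$ when $i=1$. By Proposition 3.1, $F$ is submodular, and the endpoint at box coordinates $(t_1,\dots,t_k,b)$ is

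$$\int_0^1F\big(\{j:t_j>t\},\mathbf 1\{b>t\}\big)\,dt.\tag{8}$$

This convex function is affine on each region with a fixed ordering of the coordinates. All these regions contain the center, so every slope is a subgradient there. If $g\ne0$ is the $t$-part of a slope, moving from the center by $g/(2\|g\|_2)$ stays in the box and raises $\phi$ by at least $\|g\|_2/2$. It moves the means by at most $\epsilon$ in $\|\cdot\|_p$. Thus (8) is $2\Omega_1(\epsilon)$-Lipschitz in $(t_j)$.

Fix $b$ and draw the $t_j$ independently from a law $\Gamma$. A convex $\Lambda$-Lipschitz function of independent $[0,1]$ variables has variance at most $\Lambda^2$ (Boucheron et al., 2013, Theorem 3.17). The prior variance of the endpoint is therefore at most $4\Omega_1(\epsilon)^2$. Its prior mean is

$$\Phi_b(\Gamma)=\int_0^b\psi_1(\bar\Gamma(t))\,dt+\int_b^1\psi_0(\bar\Gamma(t))\,dt.$$

Here $\psi_i(q)=\mathbb EF(A_q,i)$, and $A_q$ includes blocks independently with probability $q$. Submodularity makes both polynomials $\psi_i$ concave.

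Next let $\Gamma,\Gamma'$ be $K$-matched. Condition on the exposures, and let $n_j$ count the independent observations in $B_j$. Their likelihood ratio relative to $t_j=0$ is $\prod_{l=1}^{n_j}(1+\eta t_j\xi_l)$. Under $t_j=0$, the $\xi_l$ are independent and centered, with variances at most $6$. By orthogonality, the squared $L^2$ distance between the two mixture likelihood ratios is at most

$$\sum_{l\ge K}\binom{n_j}{l}(6\eta^2)^l.$$

Since $\mathbb E\binom{n_j}{l}\le(p(B_j)/\epsilon^2)^l/l!$, the expectation of this sum is at most $\sum_{l\ge K}6^l/l!$. Given the exposures, the mixture laws are products over at most $s$ blocks. Their total variation distance is therefore at most

$$s\Big(\sum_{l\ge K}6^l/l!\Big)^{1/2}\le0.1$$

for $K=\lceil C\log(es)\rceil$.

Under each mixture, Chebyshev's inequality puts the estimator within $\zeta+10\Omega_1(\epsilon)$ of the prior mean with probability above $0.6$. These two events must intersect. Hence

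$$|\Phi_b(\Gamma)-\Phi_b(\Gamma')|\le C\zeta\qquad\text{for all }b\text{ and all }K\text{-matched }\Gamma,\Gamma'.\tag{9}$$

Taking $b=0$ and $b=1$, Lemma A.3 shows that each $\psi_i$ lies within $CK^4\zeta$ of its chord. The chord slopes $\beta_i$ satisfy $\beta_0-\beta_1=I$. Consequently,

$$\Phi_{1/2}(\Gamma)=\text{constant}+\beta_1\mathbb E_\Gamma t+I\,\mathbb E_\Gamma(t-\tfrac12)_++O(K^4\zeta).$$

There are $K$-matched laws whose values of $\mathbb E|t-\frac12|$ differ by at least $c/K$. This is Lemma 1 of Cai & Low (2011), together with Bernstein's lower bound for polynomial approximation of the absolute value, rescaled to $[0,1]$. Applying (9) to these laws proves (7).

**General hidden boxes.** Take a hidden box of height $\delta\in\kappa2^{\mathbb Z}$. Put $\eta=\min(\delta,\kappa)$ and $J=\delta/\eta$. Then $J$ is an integer and $\eta$ divides all costs.

Round all corners with the same $\mathsf R$. Because the sides have disjoint supports, the rounded corners form a feasible box with a base $\tilde z$ and sides $\tilde u_j\le\delta$ and $\tilde w\le3\delta$. No support grows. By (1), the original interaction is the expected interaction of the rounded box.

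For nonnegative integers $i_j$ and $l$, the point

$$\tilde z+\sum_j(\tilde u_j\wedge i_j\eta)+(\tilde w\wedge l\eta)$$

is feasible. Indeed, it is the maximum of the feasible points $(\tilde z+\tilde u_j)\wedge(\tilde z+i_j\eta)$ and $(\tilde z+\tilde w)\wedge(\tilde z+l\eta)$. Slicing $\sum_j\tilde u_j$ into $J$ steps and $\tilde w$ into $3J$ steps therefore expresses the interaction as a sum of $3J^2$ unit-box interactions. By (7), it is at most $CJ^2L^5\zeta$.

Finally apply Theorem 3.1. Its heights are at most $\delta_*$, and its remainder is at most $2\Omega_1(\epsilon)$. We obtain

$$\Omega_2(\epsilon)\le C\max(1,\delta_*/\kappa)^2L^8\zeta.$$

Repeating the argument for $-\ell$ proves the theorem. □

### B.6 Proof of Theorem 5.3

The upper bound is Theorem 4.1 with $\tau=0$. For the lower bound, use the block experiment and suppose a rule has gap at most $\zeta$ with probability at least $0.9$ at every $m$.

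**Short segments.** Every $\rho$ satisfies $G(x,y)\le\operatorname{gap}(\rho,x)+\operatorname{gap}(\rho,y)$. Equation (6) and subdivision therefore give

$$G(x,y)\le C\zeta\qquad\text{if }\|x-y\|_p\le\epsilon.\tag{10}$$

**Diagonals of hidden boxes.** Fix a hidden box of height $\delta\le1$ and a value $b\in[0,1]$. Let $\gamma=1/\lceil C_1L\rceil$, and take a subsegment $[z',z'+\gamma u]$ of $[z+bw,z+bw+u]$. Put the uniform prior on the feasible points $z'+\gamma\sum_{j\in A}u_j$.

The posterior includes blocks independently. Each posterior log odds is, conditionally on $A$, a sum of independent terms bounded by $4\gamma\delta$. By (H2), its variance and the absolute value of its mean are at most $C\gamma^2$. For large $C_1$, Bernstein's inequality and a union bound put all posterior inclusion probabilities in $[2/5,3/5]$ with probability at least $0.95$.

Given such data, $f(A)=\operatorname{gap}(\widehat\rho,z'+\gamma\sum_{j\in A}u_j)$ is nonnegative and submodular. Lemma A.4 gives posterior mean at least $0.16\max f$. Hence $f(A)\ge0.02\max f$ with posterior probability at least $0.14$. Also, $\max f\ge G(z',z'+\gamma u)/2$.

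Since $0.95\times0.14>0.1$, we conclude that $G(z',z'+\gamma u)\le100\zeta$. Subdivision yields

$$G(z+bw,z+bw+u)\le g:=CL^2\zeta.\tag{11}$$

**Interactions.** Define

$$S(b)=\phi(z+bw+u)+\phi(z+bw),\qquad D(b)=\phi(z+bw+u)-\phi(z+bw).$$

Then $I=D(0)-D(1)$. For $b<b'$ with midpoint $\bar b$, convexity and (11) imply

$$\phi(z+bw)+\phi(z+b'w+u)\ge2\phi(z+\bar bw+u/2)\ge S(\bar b)-g.$$

Rearranging gives

$$D(b)-D(b')\le S(b)+S(b')-2S(\bar b)+2g.\tag{12}$$

The function $S$ is convex. By (H3), its second-derivative measure satisfies

$$\int_0^1\min(b,1-b)\,S''(db)=S(0)+S(1)-2S(1/2)\le2\Omega_2(\epsilon).$$

Fix an integer $k\ge1$. Partition $[0,1]$ into two end intervals of length $\epsilon/2$ and $O(kL)$ other intervals, each no longer than $1/k$ times its distance from $\{0,1\}$. A geometric mesh achieves this. The second differences of $S$ on the end intervals are at most $C\zeta$ by (10). Those on the remaining intervals sum to at most $2\Omega_2(\epsilon)/k$ by the preceding display. Summing (12) gives

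$$I\le\frac{2\Omega_2(\epsilon)}{k}+CkL^3\zeta.$$

Apply Theorem 3.1 with $\kappa=1$, bounding its remainder by (10):

$$\Omega_2(\epsilon)\le\frac{CL^3}{k}\,\Omega_2(\epsilon)+CkL^6\zeta.$$

The modulus is finite because $\mathcal M$ is compact. Choosing $k=\lceil2CL^3\rceil$ absorbs the first term and proves $\Omega_2(\epsilon)\le CL^9\zeta$. □
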